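\documentclass[prx,10pt,onecolumn,aps,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,physics}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nt}{\mathsf{t}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Selective quantum state tomography with optimal dependence on the populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selective quantum state tomography (SQST) estimates any element $\rho_{ij}$ of an unknown state, chosen after the experiment, to error $\epsilon$ from $O(\epsilon^{-2})$ copies. We lower this to $O(p\log(e/p)\,\epsilon^{-2})$. Here $p=(\rho_{ii}+\rho_{jj})/2$ is the mean population of the two levels, which averages $1/d$ in dimension $d$. The result has three features: (i) one record serves all elements, with no prior knowledge of the populations and no dependence on the dimension; (ii) the factor $p\log(e/p)$ is optimal for every $p$ among all measurements, so choosing the element afterwards costs a logarithm even if only one element is requested; (iii) the gain cannot be had without measuring copies jointly. Both the upper and the lower bound extend to finite families of bounded operators.
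\end{abstract}

\maketitle

\section*{Introduction}

Reconstructing a state of dimension $d$ to trace-norm error $\nu$ takes $\Theta(d^2\nu^{-2})$ copies \cite{Haah,OW}. For a large register one must therefore settle for part of the state. Morris and Daki\'c \cite{MD} showed that this part need not be chosen in advance. Their selective quantum state tomography (SQST) measures each copy in a randomly chosen mutually unbiased basis. From the record of $O(\epsilon^{-2}\log\delta^{-1})$ copies, any element $\rho_{ij}$ can be estimated to error $\epsilon$ with failure probability $\delta$. Classical shadows achieve the same scaling \cite{HKP}.

Most elements of a large state, however, are small. Positivity gives
\begin{equation}
|\rho_{ij}|\le p_{ij}:=\tfrac12(\rho_{ii}+\rho_{jj}),
\end{equation}
and the average of $p_{ij}$ over all pairs is $1/d$. An estimate of an element with population $p=p_{ij}$ is informative only if $\epsilon<p$, which costs SQST of order $p^{-2}$ copies. Someone who knows $(i,j)$ beforehand needs only $O(p\epsilon^{-2})$ copies, because the two relevant observables have variance at most $2p$. The question is how much of this advantage a fixed record can keep.

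Joint measurements are known to keep some of it. The debiased Keyl estimator of Pelecanos, Spilecki and Wright \cite{PSW} needs $O(p\epsilon^{-2}+\epsilon^{-4/3})$ copies, which is the best explicit bound we know for this task. It matches the known-element cost when $\epsilon\le p^{3/2}$ and exceeds it polynomially beyond that. Related population-dependent bounds, which hold for all directions at once and grow with $d$, appear in \cite{PSTW}.

One can also treat the elements as an instance of shadow tomography \cite{Aar}. Grewal et al.\ \cite{PGST} and Jeronimo, Huang and Liu \cite{JHL} estimate $M$ bounded observables simultaneously from $O(\epsilon^{-2}\log M\log(M/\delta))$ copies. Applied to blocks of about $1/p$ copies, this gives $O(p\epsilon^{-2}\log^2 d)$ for the elements with a prescribed population $p$. The lower bounds for classical shadows \cite{GPS,Sve} let the query range over a continuum of observables, so they do not apply to the elements in a fixed basis.

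Here we find the optimal dependence on the population. Put
\begin{equation}
\varphi(p)=p\log(e/p),\qquad \varphi(0)=0,
\end{equation}
which is increasing, concave and at most $1$ on $[0,1]$. We show that one measurement on $O(\varphi(p)\epsilon^{-2}\log\delta^{-1})$ copies suffices for each element of population at most $p$. We also show that every measurement needs $\Omega(p\epsilon^{-2}\log(2+\epsilon^2/p^3))$ copies when $\epsilon\le p/12$. For example, take an average element, $p=1/d$, and ask for an error that is a small fixed fraction of $p$. The three earlier bounds are $d^2$, $d^{4/3}$ and $d\log^2d$, and the true answer is $\Theta(d\log d)$.

The upper bound rests on an entropic inequality for measure-and-prepare channels, which we establish first. Throughout, spaces are finite dimensional, logarithms are natural and implicit constants are universal.

\section*{Measure-and-Prepare Channels}

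Let a classical label $X$ specify the question that will be asked. Let $C$ be the copies we hold and $B$ some further copies that we do not hold. If $B$ would reveal little more about $X$, then a measurement on $C$ can imitate $B$. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, and $I(X{:}B|C)=H(XC)+H(BC)-H(XBC)-H(C)$.

\begin{lemma}\label{lem:mp}
Let $\sum_x\dyad{x}\otimes\omega_x$ be a state on $XBC$, and let $G_x$ be positive definite operators on $B$. There are a POVM $\{R_y\}$ on $C$ and states $\beta_y$ on $B$ such that
\begin{equation}\label{eq:mp}
\sum_{x,y}\tr(R_y\omega_x^C)\tr(G_x\beta_y)\ \ge\ e^{\,g-I(X:B|C)},\qquad g=\sum_x\tr(\omega_x^B\log G_x).
\end{equation}
\end{lemma}

The proof adapts the comparison of relative entropies of entanglement used for squashed entanglement in \cite{BCY,LW,BT}. It uses pinched recovery maps as in \cite{STH}.

\begin{proof}
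Put $W=\sum_xG_x\otimes\omega_x^C$. The best value of the left side of Eq.~\eqref{eq:mp} is the maximum of $\tr(KW)$ over separable $K=\sum_y\beta_y\otimes R_y$ with $\tr_BK=\Id$. These $K$ form a compact set, so by continuity we may assume that every $\omega_x$ is positive definite. By conic duality the maximum equals the infimum of $\tr\tau$ over Hermitian $\tau$ on $C$ such that
\begin{equation}\label{eq:dual}
\tr[W(\beta\otimes\xi)]\le\tr(\tau\xi)\quad\text{for all states $\beta$ on $B$ and $\xi$ on $C$.}
\end{equation}
There is no duality gap, since a large multiple of $\Id$ is strictly feasible. Any feasible $\tau$ is positive definite. We must show that it satisfies $\log\tr\tau\ge g-I(X{:}B|C)$.

Take $\ell$ copies of $BC$. Let $\mathcal C$ be the set of positive definite operators on them that are fully separable across all $2\ell$ factors. Let $Q$ be a tensor product of $2\ell$ positive definite operators, with $v(Q)$ distinct eigenvalues. Define
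\[
\mathcal F_Q(\sigma)=Q^{1/2}\mathcal P_Q(\sigma)Q^{1/2},\qquad \mathcal P_Q(\sigma)=\lim_{T\to\infty}\frac1T\int_0^TQ^{\ii t}\sigma Q^{-\ii t}\,dt .
\]
The map $\mathcal F_Q$ preserves $\mathcal C$, and $\tr\mathcal F_Q(\sigma)=\tr(Q\sigma)$. The pinched operator $\mathcal P_Q(\sigma)$ commutes with $Q$ and satisfies $\sigma\preceq v(Q)\mathcal P_Q(\sigma)$ \cite{Hay}. Operator monotonicity of the logarithm then gives
\begin{equation}\label{eq:pinch}
\log\mathcal F_Q(\sigma)\succeq\log Q+\log\sigma-\log v(Q).
\end{equation}

Let $\sigma\in\mathcal C$ have trace at most $1$. For strings $\mathbf x=(x_1,\dots,x_\ell)$ put
\[
Q_0=(\Id\otimes\tau^{-1})^{\otimes\ell},\quad Q_{\mathbf x}=\bigotimes_{l=1}^{\ell}(G_{x_l}\otimes\omega^C_{x_l}),\quad
\sigma_0=\mathcal F_{Q_0}(\sigma),\quad \sigma_{\mathbf x}=\mathcal F_{Q_{\mathbf x}}(\sigma_0),\quad \sigma'=\sum_{\mathbf x}\sigma_{\mathbf x}.
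\]
Then $\sigma'\in\mathcal C$. Since $\sigma_0$ is fully separable, Eq.~\eqref{eq:dual} applies factor by factor, and
\[
\tr\sigma'=\tr(W^{\otimes\ell}\sigma_0)\le\tr(Q_0^{-1}\sigma_0)=\tr\sigma\le1 .
\]
Every eigenvalue of $Q_0$ or $Q_{\mathbf x}$ is a product of $\ell$ numbers from a fixed finite set. Hence $v\le(\ell+1)^b$ for both, with $b$ independent of $\ell$.

Write $\omega=\sum_x\omega_x$ and $\omega_{\mathbf x}=\bigotimes_l\omega_{x_l}$. Data processing, followed by two uses of Eq.~\eqref{eq:pinch}, gives
\begin{align*}
D(\omega^{\otimes\ell}\|\sigma')&\le\sum_{\mathbf x}\tr\omega_{\mathbf x}(\log\omega_{\mathbf x}-\log\sigma_{\mathbf x})\\
&\le\ell\big[H(XC)-H(XBC)-g+\tr\omega^C\log\tau\big]-\tr\omega^{\otimes\ell}\log\sigma+2b\log(\ell+1).
\end{align*}
Now $-\tr\omega^{\otimes\ell}\log\sigma=D(\omega^{\otimes\ell}\|\sigma)+\ell H(BC)$, and $\tr\omega^C\log\tau\le\log\tr\tau-H(C)$. Therefore
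\[
D(\omega^{\otimes\ell}\|\sigma')\le D(\omega^{\otimes\ell}\|\sigma)+\ell\big[I(X{:}B|C)-g+\log\tr\tau\big]+2b\log(\ell+1).
\]
The infimum of $D(\omega^{\otimes\ell}\|\cdot)$ over elements of $\mathcal C$ with trace at most $1$ is finite. The left side is at least this infimum, and $\sigma$ may be chosen to approach it. Cancelling it, dividing by $\ell$ and letting $\ell\to\infty$ shows that the bracket is nonnegative.
\end{proof}

We use this to estimate probabilities with an error that shrinks with their size. The passage from priors to the worst case by minimax follows \cite{HW,PGST,JHL}, and the use of the chain rule follows \cite{BH}. One step of \cite{PGST} is a closely related guarantee, with additive error and constant confidence, for most states of a prior from $O(\epsilon^{-2}\log M)$ copies. We need an error bound that adapts to each probability.

\begin{lemma}\label{lem:prob}
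There is a universal constant $c_1$ with the following property. For any operators $0\preceq E_1,\dots,E_M\preceq\Id$ and any $n\ge1$, some measurement on $n$ copies outputs $y_1,\dots,y_M\ge0$ such that, for every state $\rho$ and every index $a$,
\begin{equation}\label{eq:hell}
\Pr\Big[\big|\sqrt{y_a}-\sqrt{\tr E_a\rho}\,\big|>c_1\sqrt{\log(2M)/n}\Big]\le\frac1{50}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T=\lceil200\log(12M)\rceil$. If $n<T$, the output $0$ suffices for large $c_1$. Otherwise group the copies into $T$ blocks of size $k=\lfloor n/T\rfloor$. On one block define $S_a=(\sum_{l=1}^kE_a^{(l)})^{1/2}$, where $E_a^{(l)}$ acts on copy $l$.

Put $\mu=k\tr E_a\rho$ and $u=u(\rho,a)=\lfloor\sqrt\mu\rfloor$. In the state $\rho^{\otimes k}$, the observable $S_a^2$ has mean $\mu$ and variance at most $\mu$. Since $(s-\sqrt\mu)^2\le(s^2-\mu)^2/\mu$ for $s\ge0$, the outcome $s$ of $S_a$ obeys $\E(s-\sqrt\mu)^2\le1$. This is also true when $\mu=0$, for then $s=0$. It follows that
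\begin{equation}\label{eq:block}
\E(s-u)^2\le4,\qquad \E\,\big|\lfloor s\rfloor-u\big|\le2 .
\end{equation}

Consider POVMs on the $T$ blocks whose outcomes are vectors $(s_1,\dots,s_M)$, with $s_a$ in the spectrum of $S_a$. Give the pair $(\rho,a)$ the score $\E\exp[-(s_a-u)^2/900]$. We claim that some POVM scores at least $0.99$ on every pair. These POVMs form a compact convex set on which each score is linear. By the minimax theorem and compactness, it is enough to reach average score $0.99$ for each finitely supported prior on pairs.

Fix such a prior. Let $X=(a,u)$, and let $B_1,\dots,B_{T+1}$ be blocks in the state $\rho^{\otimes k}$. Given $a$, we can measure $S_a$ on $B_1$. Data processing therefore gives $H(X|B_1)\le\log M+H(u-\lfloor s\rfloor)$. Comparing with the distribution $2^{-|z|}/3$ on the integers, Eq.~\eqref{eq:block} bounds the last entropy by $\log12$. Since $X$ is classical, its conditional entropies are nonnegative, and the chain rule gives
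\[
\sum_{t=1}^TI(X{:}B_{t+1}|B_1\cdots B_t)\le H(X|B_1)\le\log(12M).
\]
Some term is thus at most $1/200$. For that $t$, apply Lemma~\ref{lem:mp} with $C=B_1\cdots B_t$, $B=B_{t+1}$ and $G_{a,u}=\exp[-(S_a-u)^2/900]$. Measure $\{R_y\}$ on $C$, and then draw each $s_a$ from the distribution of $S_a$ in the known state $\beta_y$. This uses at most $T$ blocks. Its average score is the left side of Eq.~\eqref{eq:mp}, which by Eq.~\eqref{eq:block} is at least $\exp(-4/900-1/200)>0.99$. The claim follows.

A score of at least $0.99$ implies $\Pr[|s_a-u|\ge30]\le0.01/(1-e^{-1})<1/50$. Outside this event, $y_a=s_a^2/k$ satisfies $|\sqrt{y_a}-\sqrt{\tr E_a\rho}|\le31/\sqrt k\le31\sqrt{2T/n}$.
\end{proof}

\section*{Selective Tomography with Joint Measurements}

We need one further tool. The debiased Keyl measurement on $n$ copies outputs a Hermitian matrix $\check\rho$ with
\begin{equation}\label{eq:keyl}
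\E|\check\rho_{ij}-\rho_{ij}|^2\le\frac{2p_{ij}}n+\frac2{n^{3/2}} .
\end{equation}
This is the $\bra{ij}\cdot\ket{ji}$ element of the second-moment formula for this unbiased estimator \cite[Theorems 1.3 and 1.4]{PSW}, combined with the standard bound $2\sqrt n$ on the expected number of rows of the sampled Young diagram. It handles populations above $n^{-1/2}$, and Lemma~\ref{lem:prob} handles those below.

For $i<j$ and $\zeta\in\{\pm1,\pm\ii\}$, let $E_{ij}^\zeta$ project onto $(\ket i+\zeta\ket j)/\sqrt2$. Then
\begin{equation}\label{eq:polar}
q_\zeta:=\tr E_{ij}^\zeta\rho=p_{ij}+\operatorname{Re}(\zeta\rho_{ij})\le2p_{ij},\qquad \rho_{ij}=\frac12\sum_\zeta\bar\zeta\,q_\zeta .
\end{equation}
One run of the scheme uses $3n$ copies.
\begin{enumerate}
\item Measure $n$ copies in the computational basis. Record the frequencies $f_i$ and the set $\mathcal S$ of observed indices.
\item On $n$ more copies, perform the measurement of Lemma~\ref{lem:prob} for the projectors $E_{ij}^\zeta$ with $i,j\in\mathcal S$. There are at most $2n^2$ of them.
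\item On the last $n$ copies, perform the debiased Keyl measurement. The record is now complete.
\item To estimate $\rho_{ii}$, return $f_i$. To estimate $\rho_{ij}$ with $i<j$, put $\hat p=(f_i+f_j)/2$ and use the first rule that applies:
(a) if $\hat p\ge n^{-1/2}$, return $\check\rho_{ij}$;
(b) if $\hat p>\log(2n)/n$ and $i,j\in\mathcal S$, return Eq.~\eqref{eq:polar} with the estimates from step 2 in place of $q_\zeta$;
(c) return $0$.
Elements with $i>j$ are obtained by conjugation.
\end{enumerate}

\begin{theorem}\label{thm:up}
There is a universal constant $c_2$ with the following property. For all $d$, $N\ge1$ and $0<\delta\le1/2$, some measurement on $N$ copies outputs a Hermitian matrix $\hat\rho$ such that, for every state $\rho$ and every pair $(i,j)$,
\begin{equation}\label{eq:main}
\Pr\left[|\hat\rho_{ij}-\rho_{ij}|>c_2\sqrt{\frac{\varphi(p_{ij})\log\delta^{-1}}{N}}\,\right]\le\delta .
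\end{equation}
\end{theorem}

\begin{proof}
Write $p=p_{ij}$. We first show that one run has squared error $O(\varphi(p)/n)$ with probability at least $4/5$. For $i=j$ this is Chebyshev's inequality, so let $i<j$. Put $L=\log(2n)/n$ and $\eta=c_1\sqrt{2L}$. The variable $\hat p$ has mean $p$ and variance at most $p/n$. Each of the following nine events fails with probability at most $1/50$.
\begin{itemize}
\item $\hat p\le50p$, by Markov's inequality.
\item $p\le2\hat p+200/n$. This is trivial if $np<200$ and follows from Chebyshev's inequality otherwise.
\item $i\in\mathcal S$ or $\rho_{ii}\le4/n$, since $e^{-4}<1/50$. The same event for $j$ is counted separately.
\item For each of the four values of $\zeta$: if $i,j\in\mathcal S$, then the estimate $y_\zeta$ from step 2 satisfies $|\sqrt{y_\zeta}-\sqrt{q_\zeta}|\le\eta$.
\item $|\check\rho_{ij}-\rho_{ij}|^2\le100(p/n+n^{-3/2})$, by Eq.~\eqref{eq:keyl}.
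\end{itemize}
Assume that all nine hold. Under rule (a) we have $n^{-1/2}\le50p$, so the squared error is $O(p/n)$.

Under rules (b) and (c) we have $p\le202\,n^{-1/2}$, and hence $\log(2n)\le12\log(e/p)$. It then suffices to bound the squared error by $O(pL)$. Under rule (b), Eq.~\eqref{eq:polar} bounds the error by $2(2\eta\sqrt{2p}+\eta^2)$. This is $O(\sqrt{pL})$ because $L<50p$.

Under rule (c) the error is $|\rho_{ij}|$. If $\hat p\le L$, then $p=O(L)$ and $|\rho_{ij}|^2\le p^2=O(pL)$. Otherwise one of the two indices was not observed, and $|\rho_{ij}|^2\le\rho_{ii}\rho_{jj}\le8p/n$.

Now perform $r$ independent runs with $n=\lfloor N/3r\rfloor$, where $r$ is the least odd integer above $6\log\delta^{-1}$. Take the medians of the real and imaginary parts. By Hoeffding's inequality, a majority of runs succeed except with probability $e^{-0.18r}\le\delta$, and this gives Eq.~\eqref{eq:main}. If $N<3r$, the output $0$ suffices, since $|\rho_{ij}|^2\le\varphi(p)$.
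\end{proof}

As $\varphi\le1$, Eq.~\eqref{eq:main} contains the sample bound of \cite{MD}. To see how far it can be improved, define $N^\star(p,\epsilon)$ as the least $N$ for which, in every dimension, some measurement on $N$ copies achieves $\Pr[|\hat\rho_{ij}-\rho_{ij}|>\epsilon]\le1/3$ for all $\rho$ and all $(i,j)$ with $p_{ij}\le p$.

\begin{theorem}\label{thm:low}
For $0<p\le1$ and $0<\epsilon\le p/12$,
\begin{equation}\label{eq:low}
N^\star(p,\epsilon)=\Omega\!\left(\frac p{\epsilon^2}\log\Big(2+\frac{\epsilon^2}{p^3}\Big)\right).
\end{equation}
If the copies are measured one at a time, even adaptively, then $\Omega(\epsilon^{-2})$ copies are needed. Both bounds already hold in dimension $\lfloor1/p\rfloor+1$.
\end{theorem}

The proof is in the Appendix. The logarithm does not come from a union bound, since each element only has to be correct with probability $2/3$. It comes from the incompatibility of the elements within one row.

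Taking $\epsilon=p/12$ in Eq.~\eqref{eq:low} shows that $\varphi(p)$ in Theorem~\ref{thm:up} is optimal up to a universal constant for every $p$. More generally, Theorems~\ref{thm:up} and \ref{thm:low} and Eq.~\eqref{eq:keyl} give, for $\epsilon\le p/12$ and any fixed $\gamma>0$,
\begin{equation}\label{eq:phases}
N^\star(p,\epsilon)=\begin{cases}\Theta\big(p\,\epsilon^{-2}\big),&\epsilon\le p^{3/2},\\[2pt]
\Theta_\gamma\big(p\,\epsilon^{-2}\log(e/p)\big),&\epsilon\ge p^{3/2-\gamma}.\end{cases}
\end{equation}
Postponing the choice of element is thus free at high precision and costs exactly one logarithm at lower precision.

\section*{Consequences for Full State Tomography}

Use failure probability $\delta/d^2$ in Theorem~\ref{thm:up}. With probability at least $1-\delta$, all elements then satisfy
\begin{equation}\label{eq:all}
|\hat\rho_{ij}-\rho_{ij}|\le c_2\sqrt{\varphi(p_{ij})\log(d^2/\delta)/N}.
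\end{equation}
Max-norm error $\epsilon$ therefore takes $O(\varphi(p_{\max})\epsilon^{-2}\log(d/\delta))$ copies, where $p_{\max}=\max_i\rho_{ii}$. This improves the max-norm bound of \cite{MD} by the factor $\varphi(p_{\max})$.

The same record also controls the trace norm. Concavity gives $\sum_{ij}\varphi(p_{ij})\le d^2\varphi(1/d)=d\log(ed)$, so
\[
\|\hat\rho-\rho\|_2^2\le c_2^2\,d\log(ed)\log(d^2/\delta)/N .
\]
Projecting $\hat\rho$ onto the density operators in the Frobenius norm does not increase this error, and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$. Trace-norm error $\nu$ is thus reached with $O(d^2\nu^{-2}\log d\,\log(d/\delta))$ copies. The corresponding bound in \cite{MD} grows as $d^3$. Ours is within logarithms of the known optimum over all measurements \cite{Haah,OW}.

\section*{Estimation of general operators}

Let $A_1,\dots,A_M$ be Hermitian with operator norm at most $1$, and suppose that one of them will be requested after the experiment. Apply Lemma~\ref{lem:prob} to $E_a=(\Id+A_a)/2$, replace $y_a$ by $\min\{y_a,1\}$, and take medians over independent runs. Any one mean value is then estimated to error $\epsilon\le1$, with failure probability $\delta$, from
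\begin{equation}\label{eq:gen}
N=O\big(\epsilon^{-2}\log(2M)\log\delta^{-1}\big)
\end{equation}
copies. The measurement depends on the list but not on the request. Replacing $\delta$ by $\delta/M$ recovers the simultaneous bound of \cite{PGST,JHL}.

For commuting operators a single request would carry no factor $\log M$. In general this factor is unavoidable, as we prove in the Appendix.

\begin{theorem}\label{thm:gen}
For $M\ge2$ and $0<\epsilon\le1/8$ there are $M$ Hermitian operators of norm at most $1$ with the following property. Any fixed record that estimates each mean value to error $\epsilon$, with failure probability at most $1/6$ on every state, needs $\Omega(\epsilon^{-2}\log(2+M\epsilon^2))$ copies.
\end{theorem}

At constant confidence, Eq.~\eqref{eq:gen} is therefore optimal whenever $M\ge\epsilon^{-2-\gamma}$ for a fixed $\gamma>0$.

\section*{Discussion}

A fixed measurement record can estimate each element of a state with an error set by the populations of its two levels, and $p\log(e/p)$ is the best possible dependence. These are statements about the number of copies. Unlike the scheme of \cite{MD}, our measurement is joint, which Theorem~\ref{thm:low} shows to be necessary. It is obtained by duality, and we give no efficient circuit or post-processing for it.

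Two gaps remain. The first is the window between the two cases of Eq.~\eqref{eq:phases}, where our bounds differ by at most a factor $O(\log(e/p))$. The second is the dependence on $\delta$, which we have not shown to be optimal. In particular, the simultaneous bound of Eq.~\eqref{eq:all} contains a product of two logarithms, as does the best known dimension-free bound for shadow tomography.

\section*{Appendix: Lower Bounds}

Let $d=m+1\ge2$, with basis $\ket0,\dots,\ket m$, and let $0<\alpha\le1/2$. For $1\le j\le m$ define
\[
X_{j,\phi}=e^{\ii\phi}\dyad{0}{j}+e^{-\ii\phi}\dyad{j}{0},\qquad \rho_{j,\phi}=(\Id+\alpha X_{j,\phi})/d,\qquad \rho_*=\Id/d .
\]
All populations of these states equal $1/d$. Call a POVM $\{R_s\}$ on $N$ copies, with outcomes $s\in\{\pm1\}^m$, a \emph{row test} if for all $j$ and $\phi$
\[
\Pr[s_j=-1\mid\rho_*]\ge2/3,\qquad \Pr[s_j=+1\mid\rho_{j,\phi}]\ge2/3 .
\]
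We will show that a row test needs many copies.

Write $\nt=d^{-N}\tr$ and $O_j=\sum_ss_jR_s$. The basis states of $N$ copies are strings over $\{0,\dots,m\}$. Call two strings \emph{$j$-equivalent} if they differ only by a rearrangement of the letters $0$ and $j$ among the positions that these letters occupy. An operator is \emph{$j$-exchanging} if it is block diagonal with respect to the resulting classes. For an integer $n\ge1$, let $P_j$ project onto the strings with at most $n$ letters from $\{0,j\}$.

The next lemma says that off-diagonal exchanges with a common, sparsely occupied level cannot be measured together. Its proof splits each operator into creation and annihilation parts, in the spirit of the free-group estimates of Haagerup and Pisier \cite{HP}.

\begin{lemma}\label{lem:ex}
Let $h_1,\dots,h_m$ be Hermitian with $\|h_j\|\le1$. Suppose that each $h_j$ is $j$-exchanging, has zero diagonal and satisfies $h_j=P_jh_jP_j$. Then every POVM $\{R_s\}$ satisfies
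\[
\frac1m\sum_j\nt(O_jh_j)\le7\,(n/m)^{1/4}.
\]
\end{lemma}

\begin{proof}
The claim is trivial unless $n\le m/4$. In that case choose an even integer $q$ with $\sqrt{nm}\le q\le2\sqrt{nm}$, so that $q\le m$. Put $H_s=\sum_js_jh_j$ and $a=\sum_j\nt(O_jh_j)=\sum_s\nt(R_sH_s)$.

Expand $H_s^l=\sum_{J\subseteq\{1,\dots,m\}}s_JY_J^{(l)}$, where $s_J=\prod_{j\in J}s_j$. Then $Y_J^{(l)}=0$ for $|J|>l$, and $Y_J^{(l+1)}=\sum_jh_jY^{(l)}_{J\triangle\{j\}}$. Jensen's inequality and $\|\sum_ss_JR_s\|\le1$ give
\begin{equation}\label{eq:jensen}
a^q\le\sum_s\nt(R_sH_s^q)\le\max_z\sum_J\big\|Y_J^{(q)}\ket z\big\|,
\end{equation}
where $z$ ranges over strings.

Fix $z$ and put $u_J^{(l)}=Y_J^{(l)}\ket z$. Let $F_j$ project onto the strings in which the letter $j$ occupies a different set of positions than in $z$. Let $Z_j$ project onto the strings that have at most $n$ zeros, one of them at a position where $z$ has the letter $j$. We use three facts.
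\begin{enumerate}
\item $\sum_jZ_j\preceq n\Id$, because each zero accounts for at most one $j$.
\item $h_j(\Id-F_j)=Z_jh_j(\Id-F_j)$. Indeed, $h_j$ has zero diagonal, so it puts a zero on a position that held $j$. The condition $h_j=P_jh_j$ bounds the number of zeros.
\item $\sum_j\|F_ju_J^{(l)}\|^2\le l\,\|u_J^{(l)}\|^2$. Indeed, only $h_j$ moves the letter $j$, so at most $l$ of the letters $1,\dots,m$ have been moved.
\end{enumerate}
For $l<q$, write $u=u^{(l)}$. By the second fact,
\begin{equation}\label{eq:three}
u_J^{(l+1)}=\sum_{j\notin J}h_ju_{J\cup j}+\sum_{j\in J}h_jF_ju_{J\setminus j}+\sum_{j\in J}Z_jh_j(\Id-F_j)u_{J\setminus j}.
\end{equation}
Only sets of size at most $q$ contribute. By the Cauchy--Schwarz inequality and the first fact, the squared norms of the three sums are at most
\[
m\sum_{j\notin J}\|u_{J\cup j}\|^2,\qquad q\sum_{j\in J}\|F_ju_{J\setminus j}\|^2,\qquad n\sum_{j\in J}\|u_{J\setminus j}\|^2 .
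\]
Put $w=m/q$ and $\|u\|_w^2=\sum_Jw^{|J|}\|u_J\|^2$. Multiply the three bounds by $w^{|J|}$ and sum over $J$, using the third fact for the middle one. The results are at most $\|u\|_w^2$ times $mq/w=q^2$, $wq^2=mq$ and $nwm=nm^2/q$, respectively. Hence
\[
\|u^{(l+1)}\|_w\le\big(q+\sqrt{mq}+m\sqrt{n/q}\,\big)\|u^{(l)}\|_w\le4m(n/m)^{1/4}\|u^{(l)}\|_w .
\]
Finally, $\|u^{(0)}\|_w=1$, and
\[
\sum_J\|u^{(q)}_J\|\le(1+1/w)^{m/2}\|u^{(q)}\|_w\le e^{q/2}\|u^{(q)}\|_w .
\]
Eq.~\eqref{eq:jensen} now gives $a\le4\sqrt e\,m(n/m)^{1/4}\le7m(n/m)^{1/4}$.
\end{proof}

\begin{lemma}\label{lem:row}
Every row test uses $N=\Omega(d\alpha^{-2}\log(2+d\alpha^2))$ copies. A row test that measures the copies one at a time, possibly adaptively, uses $N\ge md/(18\alpha^2)$ copies.
\end{lemma}

\begin{proof}
Put $x=N\alpha^2/d$, $V=e^{2x}$ and
\[
\Lambda_j=\int_0^{2\pi}\frac{d\phi}{2\pi}\,(\Id+\alpha X_{j,\phi})^{\otimes N}.
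\]
This operator is positive and has unit diagonal. It is $j$-exchanging, because the phase average removes every term that changes the number of letters $j$. A row test satisfies $\nt[O_j(\Lambda_j-\Id)]\ge2/3$.

Since $\tr X_{j,\phi}X_{j,\phi'}\le2$, we have $\nt(\Lambda_j^2)\le(1+2\alpha^2/d)^N\le V$. The Cauchy--Schwarz inequality gives $4/9\le V-1$. Hence $x\ge1/6$ and $N/d\ge2/3$.

Set $n=\lceil24N/d\rceil\le26N/d$. The projector $P_j$ commutes with $\Lambda_j$. Let $\Gamma_j$ be the spectral projector of $\Lambda_j$ onto eigenvalues at most $12V$, and put $\tilde\Lambda_j=P_j\Gamma_j\Lambda_j$. Then $\Delta_j=\Lambda_j-\tilde\Lambda_j$ is positive. By the unit diagonal and Markov's inequality,
\[
\nt(\Delta_j)\le\nt(\Id-P_j)+\frac{\nt(\Lambda_j^2)}{12V}\le\frac{2N}{dn}+\frac1{12}\le\frac16 .
\]

Define $h_j=(\tilde\Lambda_j-\operatorname{diag}\tilde\Lambda_j)/(12V)$. Both terms in the numerator lie between $0$ and $12V\Id$, so the $h_j$ meet the hypotheses of Lemma~\ref{lem:ex}. Moreover, $\Lambda_j-\Id-12Vh_j=\Delta_j-\operatorname{diag}\Delta_j$, whose normalised trace norm is at most $1/3$. Thus $\nt(O_jh_j)\ge1/(36V)$ for every $j$. Lemma~\ref{lem:ex} and $m\ge d/2$ now give
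\[
\frac{e^{-2x}}{36}\le7\Big(\frac nm\Big)^{1/4}\le7\Big(\frac{52x}{d\alpha^2}\Big)^{1/4}.
\]
So $d\alpha^2=O(e^{9x})$. Together with $x\ge1/6$, this gives $\log(2+d\alpha^2)=O(x)$, which is the first claim.

The second claim uses the standard likelihood argument for single-copy measurements (compare \cite{CCHL}). We may refine each measurement to rank one. Given the earlier outcomes, the outcome belonging to a unit vector $v$ has likelihood ratio $1+\alpha x_j$ for $\rho_{j,0}$ against $\rho_*$, where $x_j=\bra vX_{j,0}\ket v$. Under $\rho_*$ we have $\E x_j=0$ and
\[
\sum_j\E x_j^2\le4\,\E|\braket{0}{v}|^2=4/d .
\]
Also $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$. By the chain rule, the relative entropies of the full record under $\rho_*$ with respect to the record under $\rho_{j,0}$ sum over $j$ to at most $4N\alpha^2/d$. By Pinsker's inequality each of them is at least $2/9$. Hence $N\ge md/(18\alpha^2)$.
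\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $d=\lfloor1/p\rfloor+1$, so that $1/p\le d\le2/p$, and take $\alpha=3\epsilon d\le1/2$. The $(0,j)$ element has modulus $3\epsilon$ in $\rho_{j,\phi}$ and vanishes in $\rho_*$. Setting $s_j=+1$ exactly when $|\hat\rho_{0j}|>3\epsilon/2$ therefore turns the estimator into a row test. Both bounds follow from Lemma~\ref{lem:row}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Take $m=\lfloor M/2\rfloor$ and $\alpha=4\epsilon$, and regard $d=m+1$ copies of $\mathbb C^d$ as one system. With $\Pi_j=\dyad0+\dyad j$ and $\theta\in\{0,\pi/2\}$, define
\[
A_{j,\theta}=\sum_{t=1}^d(\Id-\Pi_j)^{\otimes(t-1)}\otimes X_{j,\theta}\otimes\Id^{\otimes(d-t)} .
\]
If $M$ is odd, add the zero operator to the list. The terms of the sum have orthogonal supports, so $\|A_{j,\theta}\|\le1$. The mean of $A_{j,\theta}$ vanishes in $\rho_*^{\otimes d}$ and equals $[1-(1-2/d)^d]\,\alpha\cos(\phi-\theta)$ in $\rho_{j,\phi}^{\otimes d}$. For one of the two values of $\theta$, its modulus is at least $(1-e^{-2})\alpha/\sqrt2>2\epsilon$.

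Set $s_j=+1$ exactly when one of the two estimates for $j$ exceeds $\epsilon$ in modulus. A record from $N$ copies of the large system then gives a row test on $dN$ copies of $\mathbb C^d$. Lemma~\ref{lem:row} and $d\ge M/2$ finish the proof.
\end{proof}

\end{document}
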